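# Continuum Limit of Network Restricted Payoff Maximization: Flux-Saturated Flows, Steady States and Limit Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under network restricted payoff maximization (NRPM), a stratified population moves toward the best redistribution that its agents can reach in one hop. We determine its behavior on large networks that discretize a flat torus. These include all connected periodic graphs and sufficiently dense random geometric graphs. The payoff density is a $C^2$ function of position and population density. We assume that it has a negative derivative in the density and tends to $-\infty$ as the density grows.

For uniformly bounded initial densities that converge in $L^1$, we show that rescaled NRPM converges in $L^1$, uniformly over all time, to the solution of a flux-saturated diffusion equation. Hence the selected Nash equilibrium and its social utility have limits, which depend on the networks only through one convex body. With solutions defined by an energy inequality, we prove that the limit equation is well posed for bounded data and every symmetric convex body. Empty regions and jumps are allowed.

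There are two further consequences. First, for bounded densities on the torus, minimizing movements in the $\infty$-Wasserstein distance converge to the same flow. For the entropy and the Euclidean norm, its equation is that of diffusion in transparent media. Second, on a periodic network with identical payoffs, a population released at one node becomes asymptotically uniform on a linearly growing polytope, until that polytope wraps around the torus.

## I. Introduction

When a network limits how agents may revise their choices, a population game can have a continuum of Nash equilibria. The final social utility then depends on the whole trajectory, and the equilibrium conditions do not determine it. For a large network, one would like a macroscopic law that predicts the outcome and identifies the features of the network that matter. We derive such a law for a fully coordinated, myopic population.

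### A. Literature Survey

Mandal and Tallapragada [1] introduced stratified populations on networks, within the theory of population games [3]. They proved that NRPM and two less coordinated dynamics approach the set of Nash equilibria. In [2], they bound the steady state social utility and point out that simulating NRPM is expensive. Both papers concern a fixed network. A single NRPM redistribution is a load balancing problem of the kind studied by Hajek [4].

Continuum limits are known for entropic gradient flows on meshes [5] and for dynamical transport costs on periodic graphs [6]. NRPM has a different structure, because a move is free up to one hop and forbidden beyond it. Its continuous analogue minimizes an energy over a ball in the $\infty$-Wasserstein distance $W_\infty$. This is the endpoint $p=\infty$ of the schemes of Jordan, Kinderlehrer and Otto [7] for $p=2$ and Agueh [8] for $1<p<\infty$.

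Brenier [9] formally connected transport at bounded speed with flux-saturated diffusion. The closest convergence theorem is due to McCann and Puel [10]. It concerns a cost that is strictly convex up to the speed limit, and densities bounded away from zero. Weigand, Roith and Burger [11] study steepest descent in $W_\infty$ for potential energies, which have no congestion term.

For the transparent media equation $\partial_t\rho=\operatorname{div}(\rho\nabla\rho/|\nabla\rho|)$, existence and uniqueness of entropy solutions were proved by Andreu, Caselles, Mazón and Moll [12]; see also [13]. To our knowledge, convergence of the $W_\infty$ scheme with congestion has not been proved before. Nor do we know of a uniqueness theorem for this equation with spatially varying payoffs and polyhedral anisotropy.

We borrow several tools. These are the description of gradient flows by an energy inequality [14], the passage to the limit in that inequality [15], the cutoff of Yamada and Watanabe [16], and the Crandall–Tartar lemma [17].

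### B. Contributions

Our setting is the torus, with payoffs satisfying (A1) and networks satisfying (A2)–(A4) of Section II.

1. For bounded initial densities, the limit equation has a unique solution in the sense of Definition III.1, and solutions are nonexpansive in $L^1$ (Theorems III.4 and IV.3).
2. For uniformly bounded initial densities that converge in $L^1$, NRPM converges to this solution uniformly in time. Its steady state and social utility converge as well (Theorem IV.5).
3. The $W_\infty$ scheme on bounded densities converges to the same solution on bounded time intervals (Theorem V.1).
4. On periodic networks with identical payoffs, a point source has an explicit limit shape. It can be strictly smaller than the region that agents could reach (Theorem VI.3).

We obtain no convergence rate, and we do not treat the other two dynamics of [1]. We neither use nor prove equivalence of our solutions with the entropy solutions of [12].

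### C. Organization

Section II describes the model and the networks. Section III studies the limit equation, and Section IV proves convergence to it. Sections V and VI treat the $W_\infty$ scheme and the limit shape, and Section VII concludes. Proofs of the lemmas appear in the Appendix.

### D. Notation and Definitions

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$. Integrals without a domain, and the norms $\|\cdot\|_p$, are over $\mathbb T$. We write $[s]_+=\max\{s,0\}$ and $\operatorname{Ent}(f)=\int f\log f$. The volume of a set $A$ is $|A|$. The symbol $\rightharpoonup$ denotes weak* convergence in $L^\infty$, and $f^\varepsilon$ is the spatial convolution of $f$ with a standard mollifier of radius $\varepsilon$.

The total variation of $f\in BV(\mathbb T)$ is $|Df|$. A set $A$ of finite perimeter has reduced boundary $\partial^*A$ and inner normal $\nu$. We use the standard theory in [18], [19]. Positive constants $c,C$ may depend on the model and on an upper bound for the densities, but not on $n$ or $\varepsilon$.

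## II. Problem Setup

An agent at position $y$ in stratum $r$ has *cost* $w(y,r)$, the negative of its payoff density. We assume the following throughout.

**(A1)** $w\in C^2(\mathbb T\times[0,\infty))$, $\partial_rw>0$, and $\min_yw(y,r)\to\infty$ as $r\to\infty$.

Let $k(y,\lambda)$ be the solution $r$ of $w(y,r)=\lambda$, with $k(y,\lambda)=0$ if $\lambda\le w(y,0)$. This function is continuous.

Consider undirected graphs $\mathcal G_n$ with $N=N_n$ nodes and length scales $h=h_n\to0$. Node $i$ has a position $X_i\in\mathbb T$, a cell $C_i$, and a closed neighborhood $\overline{\mathcal N}^i$ consisting of $i$ and its neighbors. The cells have volume $1/N$ and partition $\mathbb T$. For a constant $\Lambda$, all points of $C_i$ and all neighbors of $i$ lie within distance $\Lambda h$ of $X_i$. Differences $X_j-X_i$ denote shortest representatives.

We identify a vector indexed by the nodes with a step function on the cells. In particular, $X$ equals $X_i$ on $C_i$.

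Give node $i$ the payoff density $u_i(s)=-w(X_i,Ns)$, and represent population fractions $\mathbf x_i$ by the density $\rho_i=N\mathbf x_i$. The social utility of [1] is then $-E_n(\rho)$, where

$$E_n(\rho)=\int\!\!\int_0^{\rho(y)}w(X(y),r)\,dr\,dy,\qquad E(\rho)=\int\!\!\int_0^{\rho(y)}w(y,r)\,dr\,dy. \tag{1}$$

On uniformly bounded densities, $|E_n-E|\le Ch$ and

$$E(\sigma)\ge E(\rho)+\int w(y,\rho)(\sigma-\rho)+c\|\sigma-\rho\|_2^2. \tag{2}$$

The analogous inequality holds for $E_n$. We allow densities of any total mass.

A *transfer* is a nonnegative matrix $P$ such that $P_{ij}=0$ unless $j\in\overline{\mathcal N}^i$. Given $\sigma\ge0$, consider the column sums of all transfers whose row sums are $\sigma$. Let $T\sigma$ be the unique minimizer of $E_n$ among these vectors. This is the map $\mathbf z^*$ of [1], in units of density. When time is measured so that one unit of NRPM time has length $h$, NRPM reads

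$$h\,\dot\rho^n=T\rho^n-\rho^n. \tag{3}$$

We also consider its discrete-time version,

$$\rho^n((l+1)h)=T\rho^n(lh),\qquad l=0,1,\dots, \tag{4}$$

interpolated linearly in time.

Define the *slope* of a vector $f$ and the *drift* of a transfer $P$ by

$$(Sf)_i=\frac1h\Big(f_i-\min_{j\in\overline{\mathcal N}^i}f_j\Big),\qquad b[P]_i=\frac1h\sum_jP_{ij}(X_j-X_i).$$

Let $K=-K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $H(\xi)=\max_{b\in K}b\cdot\xi$. We say that the networks have *velocity set* $K$ if the following conditions hold.

**(A2)** For all vectors $f$ and all $e\in\mathbb R^d$, we have $\|f(\cdot+e)-f\|_1\le\Lambda(|e|+h)\int Sf$.

**(A3)** Suppose transfers $P^n$ have row sums at most one, and their row sums minus their column sums tend to zero in $L^1$. Then every weak* limit point of $b[P^n]$ takes values in $K$ almost everywhere.

**(A4)** For each $b$ in the interior of $K$, there are doubly stochastic transfers $P^n$ with $b[P^n]\rightharpoonup b$.

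None of these conditions involves the payoffs. Condition (A2) is a quantitative form of connectivity. The other two say that $K$ consists of the mean velocities at which a uniform population can circulate.

**Example II.1** *(Periodic networks).* Take a connected, locally finite, $\mathbb Z^d$-periodic graph in $\mathbb R^d$ with $q$ nodes per unit cube. Scale it by $h=1/n$ and project it to $\mathbb T$. Form the cells by cutting each small cube into $q$ equal slabs. With positions taken in the unscaled graph, set

$$K=\Big\{\frac1q\sum_{i:\,X_i\in[0,1)^d}\ \sum_jP_{ij}(X_j-X_i)\ :\ P\text{ is a periodic doubly stochastic transfer}\Big\}. \tag{5}$$

This is a polytope. For the nearest-neighbor lattice, it is the unit $\ell_1$ ball. •

**Example II.2** *(Geometric networks).* Fix any $K$ as above, and join $i\ne j$ when $X_j-X_i\in hK$. Suppose that every cell $C_i$ lies within distance $\delta_n$ of $X_i$, where $\delta_n/h_n\to0$.

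Fine grids are one instance. For independent uniform points, suitable cells exist almost surely with $\delta_n=O((\log N)^{3/4}N^{-1/2})$ if $d=2$, and with $\delta_n=O((\log N/N)^{1/d})$ if $d\ge3$ [20]. Thus random geometric graphs are covered whenever $h$ tends to zero more slowly than these rates. •

**Lemma II.3** *(Velocity sets of the examples).* In both examples, $K$ is symmetric with nonempty interior, and (A2)–(A4) hold for large $n$ and a suitable $\Lambda$. In Example II.1, we also have $|Df|\le C\int Sf$ for every vector $f$. •

## III. Steepest Flows

Let $\pi=w(y,\rho)$ be the cost of the newest stratum. In the limit, each agent should choose a velocity in $K$ along which $\pi$ decreases fastest. In terms of the flux $m$, this means

$$\partial_t\rho+\operatorname{div}m=0,\qquad m\in\rho K,\qquad m\cdot\nabla\pi=-\rho H(\nabla\pi). \tag{6}$$

For the Euclidean ball and $w=r+V(y)$, which corresponds to the quadratic payoffs in the examples of [1], this becomes

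$$\partial_t\rho=\operatorname{div}\Big(\rho\,\frac{\nabla(\rho+V)}{|\nabla(\rho+V)|}\Big).$$

The case $V=0$ is the transparent media equation.

Since $\rho$ can jump, the last condition in (6) needs an interpretation. For bounded nonnegative $\rho\in BV$, define the *dissipation*

$$\mathcal D(\rho)=\int_{\mathbb R}\int_{\partial^*\{\pi>\lambda\}}k(y,\lambda)H(\nu)\,d\mathcal H^{d-1}(y)\,d\lambda. \tag{7}$$

For Lipschitz $\rho$, the coarea formula gives $\mathcal D(\rho)=\int\rho H(\nabla\pi)$.

**Definition III.1** *(Steepest flow).* A *steepest flow* is a uniformly bounded, nonnegative, weak* continuous curve $(\rho_t)_{t\ge0}$ with the following properties.

- The function $t\mapsto|D\rho_t|$ is integrable on bounded intervals.
- There is a field $m$, with $m\in\rho K$ almost everywhere, such that $\partial_t\rho+\operatorname{div}m=0$ in distributions.
- For every $t\ge0$,

$$E(\rho_t)+\int_0^t\mathcal D(\rho_s)\,ds\le E(\rho_0). \tag{8}$$

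•

For Lipschitz curves, the chain rule shows that this definition is equivalent to (6) holding almost everywhere. In general, (8) forces the mollified curve to satisfy (6) up to an error that is small in $L^1$. The next two lemmas make this precise.

**Lemma III.2** *(Approximation of the dissipation).* If $\rho\in BV$ is bounded and nonnegative, then $\mathcal D(\rho^\varepsilon)\to\mathcal D(\rho)$. Moreover,

$$\mathcal D(\rho^\varepsilon)\le C(1+|D\rho|),\qquad |D(\rho^2)|\le C(1+\mathcal D(\rho)).$$

•

**Lemma III.3** *(Vanishing defect).* Let $\rho$ be a steepest flow, and put $\pi_\varepsilon=w(y,\rho^\varepsilon)$. Then $m^\varepsilon\in\rho^\varepsilon K$, and the nonnegative function

$$R_\varepsilon=m^\varepsilon\cdot\nabla\pi_\varepsilon+\rho^\varepsilon H(\nabla\pi_\varepsilon)$$

tends to zero in $L^1((0,t)\times\mathbb T)$ for every $t$. Equality holds in (8), and $t\mapsto\rho_t$ is continuous in $L^1$. •

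**Theorem III.4** *(Comparison and uniqueness).* Under (A1), any two steepest flows for the same $w$ and $K$ satisfy

$$\int[\rho_t-\tilde\rho_t]_+\le\int[\rho_0-\tilde\rho_0]_+,\qquad t\ge0.$$

In particular, the initial density determines the flow, and $L^1$ distances do not increase.

*Proof.* Mollify both flows, and omit $\varepsilon$ from the notation until the last step. Since $-m\cdot\nabla\tilde\pi\le\rho H(\nabla\tilde\pi)$ and $-\tilde m\cdot\nabla\pi\le\tilde\rho H(\nabla\pi)$,

$$(m-\tilde m)\cdot\nabla(\pi-\tilde\pi)\le R+\tilde R-(\rho-\tilde\rho)\big(H(\nabla\pi)-H(\nabla\tilde\pi)\big).$$

As $w$ is $C^2$, we also have

$$\big|\nabla(\pi-\tilde\pi)-\partial_rw(y,\rho)\nabla(\rho-\tilde\rho)\big|\le C|\rho-\tilde\rho|(1+|\nabla\tilde\rho|).$$

The fluxes are bounded, and $\partial_rw\ge c$ on the relevant range of densities. Hence

$$(m-\tilde m)\cdot\nabla(\rho-\tilde\rho)\le C(R+\tilde R)+C|\rho-\tilde\rho|\,(1+|\nabla\rho|+|\nabla\tilde\rho|). \tag{9}$$

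Fix $\eta>0$. Because $1/s$ is not integrable at zero, there is a convex $J\in C^2(\mathbb R)$ with

$$J=0\text{ on }(-\infty,0],\qquad J'=1\text{ on }[\eta,\infty),\qquad |s|J''(s)\le\eta.$$

The continuity equations give

$$\frac{d}{dt}\int J(\rho-\tilde\rho)=\int J''(\rho-\tilde\rho)\,(m-\tilde m)\cdot\nabla(\rho-\tilde\rho).$$

Insert (9), integrate in time, and let $\varepsilon\to0$ with $J$ fixed. The terms containing $R$ and $\tilde R$ vanish by Lemma III.3. Mollification does not increase total variation, so the original flows satisfy

$$\int J(\rho_t-\tilde\rho_t)\le\int J(\rho_0-\tilde\rho_0)+C\eta\int_0^t(1+|D\rho_s|+|D\tilde\rho_s|)\,ds.$$

Here $C$ does not depend on $\eta$, and $|J(s)-[s]_+|\le\eta$. Letting $\eta\to0$ proves the claim. ■

## IV. Continuum Limit of NRPM

### A. Estimates for One Redistribution

A density $e$ on $\mathcal G_n$ is a *Nash equilibrium* if $w(X_i,e_i)\le w(X_j,e_j)$ whenever $e_i>0$ and $j\in\overline{\mathcal N}^i$. Parts (a) and (b) below are familiar properties of balanced loads; compare [4]. Parts (c) and (d) are the estimates that allow us to pass to the limit.

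**Lemma IV.1** *(Properties of the redistribution map).* Assume (A1). Let $\sigma\ge0$, $z=T\sigma$ and $\pi_i=w(X_i,z_i)$.

(a) A transfer is optimal if and only if each node $i$ sends mass only to nodes of least resulting cost in $\overline{\mathcal N}^i$. The fixed points of $T$ are the Nash equilibria. If all nodes have the same payoff function, then $T$ does not depend on that function.

(b) Both $T$ and the flow of (3) preserve order and mass, and are nonexpansive in $L^1$. Uniformly bounded initial data give solutions of (3) and (4) that are bounded uniformly in $n$ and $t$, as are their images under $T$.

(c) We have $E_n(\sigma)-E_n(z)\ge h\,\mathcal D_n(z)$, where

$$\mathcal D_n(z)=\int_{\mathbb R}\int k(X,\lambda)\,S\mathbf 1_{\{\pi>\lambda\}}\,dy\,d\lambda.$$

(d) For uniformly bounded $\sigma$,

$$E_n(\sigma)-E_n(z)\ge c\|\sigma-z\|_2^2,\qquad \operatorname{Ent}(\sigma)-\operatorname{Ent}(z)\ge h\int Sz-Ch.$$

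If $w$ does not depend on $y$, the second inequality holds with $C=0$ for all $\sigma\ge0$. •

The function $hS\mathbf 1_A$ is the indicator of the inner vertex boundary of $A$. The next lemma is thus a network version of the lower bound for anisotropic Minkowski content [21].

**Lemma IV.2** *(Vertex boundaries control perimeter).* Assume (A4). Let $A_n$ be node sets with $\mathbf 1_{A_n}\to\mathbf 1_A$ in $L^1$, where $A$ has finite perimeter. For every continuous $g\ge0$,

$$\liminf_n\int g(X)\,S\mathbf 1_{A_n}\ge\int_{\partial^*A}gH(\nu)\,d\mathcal H^{d-1}.$$

•

### B. Convergence on Bounded Time Intervals

**Theorem IV.3** *(Continuum limit).* Assume (A1)–(A4). Let $\rho^n$ solve (3) or (4), with nonnegative, uniformly bounded initial densities that converge in $L^1$ to $\rho_0$. Then there is a unique steepest flow $\rho$ starting at $\rho_0$, and $\rho^n(t)\to\rho_t$ in $L^1$, uniformly on bounded time intervals.

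*Proof.* Put $\sigma^n(t)=\rho^n(t)$ for (3), and $\sigma^n(t)=\rho^n(h\lfloor t/h\rfloor)$ for (4). Let $z^n=T\sigma^n$. In both cases $h\dot\rho^n=z^n-\sigma^n$, and $\rho^n$ lies on the segment joining $\sigma^n$ to $z^n$. All three are bounded by a constant $M$.

For every continuous convex function $\Phi$ of the state,

$$\Phi(\rho^n(t))+\frac1h\int_0^t\big[\Phi(\sigma^n)-\Phi(z^n)\big]\,ds\le\Phi(\rho^n(0)). \tag{10}$$

For (4), this follows by telescoping and convexity. For (3), apply Jensen's inequality to

$$\rho^n(t)=e^{-(t-s)/h}\rho^n(s)+\frac1h\int_s^te^{-(t-s')/h}z^n(s')\,ds'. \tag{11}$$

As $t\downarrow s$, this bounds the upper right derivative of $\Phi(\rho^n)$ by $(\Phi(z^n)-\Phi(\rho^n))/h$, which gives (10).

Taking $\Phi=E_n$ and $\Phi=\operatorname{Ent}$, and using Lemma IV.1(d), we obtain

$$\int_0^\infty\|\sigma^n-z^n\|_2^2\,ds\le Ch,\qquad \int_0^t\!\!\int Sz^n\,dy\,ds\le C(1+t). \tag{12}$$

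*Step 1: compactness.* Let $\Gamma^n(t)$ be the optimal transfer of least Euclidean norm, which is measurable in $t$. The fields $m^n=b[\Gamma^n]$ are bounded by $\Lambda M$. For smooth $\varphi$,

$$\frac d{dt}\int\varphi(X)\rho^n=\frac1{Nh}\sum_{i,j}\Gamma^n_{ij}\big(\varphi(X_j)-\varphi(X_i)\big)=\int m^n\cdot\nabla\varphi+O(h).$$

By the Arzelà–Ascoli theorem, along a subsequence there is a weak* continuous curve $\rho$ such that $\rho^n(t_n)\rightharpoonup\rho_t$ whenever $t_n\to t$. We may also assume that $m^n\rightharpoonup m$ in space-time. Then $\partial_t\rho+\operatorname{div}m=0$.

By (A2) and (12),

$$\int_0^t\|z^n-(z^n)^\varepsilon\|_1\,ds\le C(1+t)(\varepsilon+h).$$

For fixed $\varepsilon$, the functions $(\rho^n)^\varepsilon$ converge boundedly and pointwise to $\rho^\varepsilon$. Together with the first bound in (12), this shows that $z^n$, $\sigma^n$ and $\rho^n$ all converge to $\rho$ in $L^1((0,t)\times\mathbb T)$.

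Passing to the limit in (A2) gives $|D\rho_s|\le C\liminf_n\int Sz^n(s)$ for almost every $s$, along a further subsequence. By Fatou's lemma, $|D\rho_s|$ is integrable on bounded intervals.

*Step 2: the velocity constraint.* Fix a bounded time interval $I$ and $\eta>0$. Set

$$g^n=\frac1{\sigma^n+\eta},\qquad P^n_{ij}=\frac1{|I|}\int_Ig_i^n\,\Gamma^n_{ij}\,dt.$$

The row sums of $P^n$ are at most one. The $L^1$ norm of its row sums minus its column sums is at most

$$\frac1{|I|}\int_I\Big(\frac1\eta\|\sigma^n-z^n\|_1+\frac1N\sum_{i,j}\Gamma^n_{ij}|g^n_i-g^n_j|\Big)dt. \tag{13}$$

The first term tends to zero by (12). For any continuous $\gamma$ on $\bar I\times\mathbb T$, the second term in the integrand is at most $2M\|g^n(t)-\gamma(t)\|_1+o(1)$, uniformly in $t$. This holds because $\Gamma^n$ has range $\Lambda h$, and its row and column sums are at most $M$. Since $g^n\to1/(\rho+\eta)$ in $L^1$, approximating this limit by $\gamma$ shows that (13) tends to zero.

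The strong convergence of $g^n$ also gives

$$b[P^n]\rightharpoonup\frac1{|I|}\int_I\frac{m}{\rho+\eta}\,dt.$$

By (A3), this field takes values in $K$. Apply this to all intervals with rational endpoints, use Lebesgue differentiation, and let $\eta\to0$. We conclude that $m\in\rho K$ almost everywhere.

*Step 3: the dissipation.* The costs $\pi^n=w(X,z^n)$ converge to $\pi=w(y,\rho)$ locally in $L^1$ of space-time. We have

$$\int_{\mathbb R}\big|\mathbf 1_{\{\pi^n>\lambda\}}-\mathbf 1_{\{\pi>\lambda\}}\big|\,d\lambda=|\pi^n-\pi|.$$

So, along a subsequence, the level sets converge in $L^1(\mathbb T)$ for almost every $(s,\lambda)$. Almost all of the limiting sets have finite perimeter. Lemma IV.2 and Fatou's lemma now yield

$$\liminf_n\int_0^{t_n}\mathcal D_n(z^n)\,ds\ge\int_0^t\mathcal D(\rho_s)\,ds\qquad\text{whenever }t_n\to t.$$

*Step 4: identification of the limit.* By (2), (10), Lemma IV.1(c) and Step 3,

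$$E(\rho_t)\le\liminf_nE(\rho^n(t_n))\le\limsup_nE(\rho^n(t_n))\le E(\rho_0)-\int_0^t\mathcal D(\rho_s)\,ds.$$

Thus $\rho$ is a steepest flow. By Lemma III.3, the two ends of this chain are equal. Inequality (2) then turns $\rho^n(t_n)\rightharpoonup\rho_t$ into strong convergence. The sequence $t_n\to t$ was arbitrary and $\rho$ is continuous in $L^1$, so the convergence is locally uniform. By Theorem III.4, the limit does not depend on the subsequence. ■

Every $K$ is the velocity set of geometric networks on fine grids. Hence a steepest flow exists for every $K$ and every bounded $\rho_0\ge0$.

### C. Convergence of the Steady State

Convergence on bounded intervals leaves open the possibility that mass leaks between regions on much longer time scales. We exclude this by placing exact network equilibria near the continuum steady state.

**Lemma IV.4** *(Approximation by network equilibria).* Assume (A1), and let $\rho$ be a steepest flow. There are times $t_l\to\infty$, a density $\rho_\infty$, and Nash equilibria $e^n$ on $\mathcal G_n$ such that $\rho_{t_l}\to\rho_\infty$ and $e^n\to\rho_\infty$ in $L^1$. The mass of $e^n$ may differ from that of $\rho$. •

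**Theorem IV.5** *(Uniform convergence and steady state social utility).* Under the hypotheses of Theorem IV.3, each $\rho^n(t)$ converges as $t\to\infty$ to a single Nash equilibrium $\rho^n(\infty)$. The flow $\rho_t$ has an $L^1$ limit $\rho_\infty$, and

$$\lim_{n\to\infty}\ \sup_{0\le t\le\infty}\Big(\|\rho^n(t)-\rho_t\|_1+\big|E_n(\rho^n(t))-E(\rho_t)\big|\Big)=0.$$

In particular, the steady state social utility converges to $-E(\rho_\infty)$, which depends only on $w$, $\rho_0$ and $K$.

*Proof.* By Lemma IV.1(b), if $e$ is a Nash equilibrium, then

$$\|\rho^n(t)-e\|_1\le\|\sigma^n(s)-e\|_1,\qquad t\ge s. \tag{14}$$

For fixed $n$, the first bound in (12) shows that some limit point of $\sigma^n(s)$ as $s\to\infty$ is a fixed point of $T$. By (14), the whole trajectory converges to it.

Now take $t_l$, $\rho_\infty$ and $e^n$ from Lemma IV.4. Theorem IV.3 and (14) give

$$\limsup_n\ \sup_{t\ge t_l}\|\rho^n(t)-\rho_\infty\|_1\le\|\rho_{t_l}-\rho_\infty\|_1.$$

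Letting $n\to\infty$ at a fixed $t\ge t_l$ gives the same bound for $\|\rho_t-\rho_\infty\|_1$. This bound tends to zero as $l\to\infty$. Together with Theorem IV.3 on $[0,t_l]$, it proves both $\rho_t\to\rho_\infty$ and the uniform convergence. The energies converge because $E$ is Lipschitz in $L^1$ on uniformly bounded densities. ■

## V. Minimizing Movements in the ∞-Wasserstein Distance

For probability densities on $\mathbb T$, write $W_\infty(\rho,\sigma)\le\tau$ if they have a coupling supported on the pairs $(y,y')$ with $y'-y\in\tau K$ modulo $\mathbb Z^d$. Starting from $\rho^{\tau,0}=\rho_0$, consider

$$\rho^{\tau,l+1}=\operatorname{argmin}\big\{E(\sigma):\ \sigma\in L^\infty,\ W_\infty(\rho^{\tau,l},\sigma)\le\tau\big\}. \tag{15}$$

**Theorem V.1** *(Convergence of the $W_\infty$ scheme).* Assume (A1), and let $\rho_0$ be a bounded probability density. For small $\tau$, each problem in (15) has a unique solution. As $\tau\to0$, the densities $\rho^{\tau,\lfloor t/\tau\rfloor}$ converge in $L^1$ to the steepest flow from $\rho_0$, uniformly on bounded time intervals.

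If $E$ is replaced by $\int G(\sigma)$, with $G$ continuous and strictly convex on $[0,\infty)$, the iterates are those for $w(y,r)=r$. This includes the entropy.

*Proof.* First fix $\tau$. Partition $\mathbb T$ into small equal cubes $C_i\subset X_i+\delta K$, and let $\Pi$ denote averaging over the cubes. Form the geometric network with $h=\tau+2\delta$. As $\delta\to0$, its energy converges to $E$ uniformly on uniformly bounded densities.

Let $\rho$ be a bounded probability density, and put $z_\delta=T\Pi\rho$. These densities are uniformly bounded, and $W_\infty(\rho,z_\delta)\le\tau+4\delta$. Taking weak limits of couplings shows that every weak* limit point $z$ satisfies $W_\infty(\rho,z)\le\tau$.

Conversely, suppose that $\sigma$ is bounded and $W_\infty(\rho,\sigma)\le\tau$. Summing a coupling over pairs of cells gives a transfer from $\Pi\rho$ to $\Pi\sigma$. Therefore, along a subsequence with $z_\delta\rightharpoonup z$,

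$$E(z)\le\liminf E(z_\delta)\le\limsup E(z_\delta)\le E(\sigma).$$

So $z$ is a minimizer. It is unique, since $E$ is strictly convex and the constraint set is convex. Taking $\sigma=z$ and using (2) gives $z_\delta\to z$ in $L^1$. As $T$ is nonexpansive, induction shows that $T^l\Pi\rho_0\to\rho^{\tau,l}$ for every $l$.

Now let $\tau_n\to0$. Choose $\delta_n=o(\tau_n)$ so small that

$$\|T^l\Pi\rho_0-\rho^{\tau_n,l}\|_1\le\tau_n\qquad\text{for all }l\le\tau_n^{-2}.$$

The resulting networks fall under Example II.2, and $h_n/\tau_n\to1$. Theorem IV.3 for (4), together with the continuity of the steepest flow, proves convergence.

Finally, suppose that $w$ does not depend on $y$. By Lemma IV.1(a), $z_\delta$ and hence $z$ do not depend on $w$. Thus $z$ minimizes $\int G$ whenever $G'$ satisfies (A1). Every continuous convex $G$ is a locally uniform limit of such functions, so $z$ minimizes its integral too. Strict convexity gives uniqueness. ■

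## VI. Limit Shape of a Point Source

In this section all nodes have the same payoff function. By Lemma IV.1(a), we may take $w(y,r)=r$. Write $Q(\rho)=\int\rho^2=2E(\rho)$, and let $\upsilon_t=\mathbf 1_{tK}/|tK|$. Expanding uniform balls are known solutions in the Euclidean case [12]. The first lemma shows that $\upsilon_t$ approximates every flow with concentrated initial data.

**Lemma VI.1** *(Spreading in the continuum).* Let $\rho$ be a steepest flow of mass one for $w=r$, with $\rho_0$ supported in $aK$. If $t>0$ and $(t+a)K\subset(-\frac12,\frac12)^d$, then

$$\|\rho_t-\upsilon_{t+a}\|_1^2\le(1+a/t)^d-1.$$

•

A point source is not uniformly bounded, so Theorem IV.3 does not apply to it directly. The second lemma lets us restart shortly after time zero.

**Lemma VI.2** *(Regularization of a point source).* Consider (3) on the networks of Example II.1, with identical payoffs. Suppose unit mass starts at one node within distance $O(h)$ of the origin. For every $\tau>0$, there are $s_n\in[\tau,2\tau]$ such that $\rho^n(s_n)$ is precompact in $L^1$. Its limit points are supported within distance $2\Lambda\tau$ of the origin. •

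**Theorem VI.3** *(Limit shape).* In the setting of Lemma VI.2, let $K$ be the polytope (5). For every $t>0$ with $tK\subset(-\frac12,\frac12)^d$,

$$\rho^n(t)\longrightarrow\frac{\mathbf 1_{tK}}{|tK|}\qquad\text{in }L^1.$$

*Proof.* Fix a small $\tau$. Any subsequence has a further subsequence along which $s_n\to s$ and $\rho^n(s_n)\to g$ in $L^1$. The density $g$ is supported in $aK$, with $a=C\tau$. Choose a bounded probability density $g'$ supported in $aK$ such that $\|g-g'\|_1\le\tau$.

Start a second solution of (3) at time $s_n$ from the cell averages of $g'$. Nonexpansiveness, Theorem IV.3 and Lemma VI.1 give

$$\limsup_n\|\rho^n(t)-\upsilon_t\|_1\le\tau+\Big[\Big(1+\frac a{t-s}\Big)^d-1\Big]^{1/2}+\|\upsilon_{t-s+a}-\upsilon_t\|_1$$

along this subsequence. The right side tends to zero with $\tau$, uniformly in $s\in[\tau,2\tau]$. ■

**Example VI.4** *(The limit shape is not the reachable region).* On the nearest-neighbor lattice, the population fills the $\ell_1$ ball of radius $t$. Now attach a pendant node to every lattice node. Graph distances at large scale do not change. In (5), however, the two directions of each pendant edge cancel and $q=2$. The population therefore fills only the ball of radius $t/2$. •

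## VII. Conclusion

Under (A1)–(A4) and for bounded initial densities, NRPM on a large network follows a uniquely determined flux-saturated flow for all time. Its trajectory and its choice of equilibrium depend asymptotically on the network only through the velocity set. The same argument proves convergence of the $W_\infty$ scheme and identifies the limit shape on periodic networks with identical payoffs.

Several questions remain. These include quantitative error bounds, networks such as percolation clusters for which (A2) can fail, and the continuum limits of the two less coordinated dynamics of [1].

## References

[1] N. Mandal and P. Tallapragada, "Dynamics of a stratified population of optimum seeking agents on a network – Part I: Modeling and convergence analysis," arXiv:2012.12599, 2020.

[2] N. Mandal and P. Tallapragada, "Dynamics of a stratified population of optimum seeking agents on a network – Part II: Steady state analysis," arXiv:2012.12604, 2020.

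[3] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[4] B. Hajek, "Performance of global load balancing by local adjustment," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[5] D. Forkert, J. Maas, and L. Portinale, "Evolutionary Γ-convergence of entropic gradient flow structures for Fokker–Planck equations in multiple dimensions," *SIAM J. Math. Anal.*, vol. 54, 2022.

[6] P. Gladbach, E. Kopfer, J. Maas, and L. Portinale, "Homogenisation of dynamical optimal transport on periodic graphs," *Calc. Var. Partial Differential Equations*, vol. 62, 2023.

[7] R. Jordan, D. Kinderlehrer, and F. Otto, "The variational formulation of the Fokker–Planck equation," *SIAM J. Math. Anal.*, vol. 29, 1998.

[8] M. Agueh, "Existence of solutions to degenerate parabolic equations via the Monge–Kantorovich theory," *Adv. Differential Equations*, vol. 10, 2005.

[9] Y. Brenier, "Extended Monge–Kantorovich theory," in *Optimal Transportation and Applications*, Lecture Notes in Math. 1813. Springer, 2003.

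[10] R. J. McCann and M. Puel, "Constructing a relativistic heat flow by transport time steps," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, 2009.

[11] L. Weigand, T. Roith, and M. Burger, "Adversarial flows: A gradient flow characterization of adversarial attacks," arXiv:2406.05376, 2024.

[12] F. Andreu, V. Caselles, J. M. Mazón, and S. Moll, "A diffusion equation in transparent media," *J. Evol. Equ.*, vol. 7, 2007.

[13] L. Giacomelli, S. Moll, and F. Petitta, "Nonlinear diffusion in transparent media," *Int. Math. Res. Not.*, 2022.

[14] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[15] E. Sandier and S. Serfaty, "Gamma-convergence of gradient flows with applications to Ginzburg–Landau," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[16] T. Yamada and S. Watanabe, "On the uniqueness of solutions of stochastic differential equations," *J. Math. Kyoto Univ.*, vol. 11, 1971.

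[17] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

[18] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford Univ. Press, 2000.

[19] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge Univ. Press, 2012.

[20] N. García Trillos and D. Slepčev, "On the rate of convergence of empirical measures in ∞-transportation distance," *Canad. J. Math.*, vol. 67, 2015.

[21] A. Chambolle, S. Lisini, and L. Lussardi, "A remark on the anisotropic outer Minkowski content," *Adv. Calc. Var.*, vol. 7, 2014.

[22] F. Rindler and G. Shaw, "Strictly continuous extension of functionals with linear growth to the space BV," *Q. J. Math.*, vol. 66, 2015.

## Appendix

### A. Proof of Lemma II.3

*Periodic networks.* Transposing $P$ reverses its mean drift, so $K=-K$. For each coordinate vector $v$, take a path from a node to its translate by $v$. The sum of all translates of this path is a periodic transfer with equal row and column sums and mean drift $v/q$. A small multiple of it becomes doubly stochastic after we add a diagonal matrix. Thus $K$ has nonempty interior.

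Condition (A4) holds because rescaled periodic functions converge weak* to their means.

For (A3), there are finitely many translation classes of pairs $(i,j)$ with $j\in\overline{\mathcal N}^i$. Regard the entries of $P^n$ in each class as a step function on the small cubes, and take weak* limits along a subsequence. Shifts of size $O(h)$ do not affect these limits. For almost every $y$, the limits therefore form a periodic transfer whose row and column sums agree and are at most one. Its mean drift is the limit of $b[P^n]$ at $y$. Completing the diagonal shows that this drift lies in $K$.

Along any edge,

$$|f_i-f_j|\le h\big((Sf)_i+(Sf)_j\big). \tag{16}$$

Cells within distance $h$ of each other have nodes joined by a path of bounded length, and the degrees are bounded. Summing (16) along these paths gives $\|f(\cdot+e)-f\|_1\le Ch\int Sf$ for $|e|\le h$. Splitting a longer translation into equal parts gives (A2). Summing instead over the interfaces between slabs gives $|Df|\le C\int Sf$.

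*Geometric networks.* A transfer with row sums at most one has its drift in $K$ at every node. This proves (A3).

For $b$ in the interior of $K$, put $P_{ij}=N|(C_i+hb)\cap C_j|$. This matrix is doubly stochastic, and $P_{ij}>0$ implies $|X_j-X_i-hb|\le2\delta_n$. For large $n$, it is therefore a transfer, with drift within $2\delta_n/h$ of $b$. This proves (A4).

If $|e|\le ch$ with $c$ small and $n$ large, then $y$ and $y+e$ belong to cells of equal or adjacent nodes. So (16) and subdivision give (A2). ■

### B. Proofs of Results on Steepest Flows

*1) Proof of Lemma III.2.* The convergence is an instance of continuity under area-strict convergence [22]; we give the argument. Extend $w$ affinely in $r$ to $r<0$. Then $(y,r)\mapsto(y,w(y,r))$ is a $C^1$ diffeomorphism of $\mathbb T\times\mathbb R$. It maps the subgraph $\Sigma_\rho=\{(y,r):r<\rho(y)\}$ onto $\Sigma_\pi$.

By slicing, (7) is the integral of $kH(\nu_y)$ over $\partial^*\Sigma_\pi$, where $\nu_y$ is the horizontal part of the normal. The change of variables formula for perimeters [19, Prop. 17.1] gives

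$$\mathcal D(\rho)=\int_{\partial^*\Sigma_\rho}r\,H\big(\partial_rw\,\nu_y-\nu_r\nabla_yw\big)\,d\mathcal H^d. \tag{17}$$

The perimeter of $\Sigma_\rho$ is the total variation of the vector measure $(D\rho,dy)$. It is lower semicontinuous and does not increase under convolution. Thus the subgraphs of $\rho^\varepsilon$ converge to $\Sigma_\rho$ in $L^1$, and their perimeters converge.

Under these two conditions, Reshetnyak's continuity theorem [18, Thm. 2.39] gives convergence of the boundary integral of every bounded continuous function of position and normal. All the boundaries lie in one compact set, so the theorem applies to (17). Hence $\mathcal D(\rho^\varepsilon)\to\mathcal D(\rho)$.

Next,

$$\mathcal D(\rho^\varepsilon)=\int\rho^\varepsilon H(\nabla_yw+\partial_rw\,\nabla\rho^\varepsilon),$$

with the derivatives of $w$ evaluated at $(y,\rho^\varepsilon)$. This is at most $C(1+|D\rho|)$ and at least $c\int|\nabla(\rho^\varepsilon)^2|-C$. Lower semicontinuity of total variation completes the proof. ■

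*2) Proof of Lemma III.3.* The set $\{(r,m):r\ge0,\ m\in rK\}$ is a closed convex cone. Hence $m^\varepsilon\in\rho^\varepsilon K$, and $R_\varepsilon\ge0$ because $K=-K$.

The function $\rho^\varepsilon$ is smooth in space and Lipschitz in time, and $\partial_t\rho^\varepsilon=-\operatorname{div}m^\varepsilon$. The chain rule gives

$$0\le\int_0^t\!\!\int R_\varepsilon=E(\rho_t^\varepsilon)-E(\rho_0^\varepsilon)+\int_0^t\mathcal D(\rho_s^\varepsilon)\,ds.$$

By Lemma III.2 and dominated convergence, the right side tends to

$$E(\rho_t)-E(\rho_0)+\int_0^t\mathcal D(\rho_s)\,ds.$$

This is nonpositive by (8), so it is zero. Thus $R_\varepsilon\to0$ in $L^1$, and equality holds in (8). In particular, $E(\rho_t)$ is continuous in $t$. Weak* continuity and (2) then give continuity in $L^1$. ■

### C. Proofs of Results on the Continuum Limit

*1) Proof of Lemma IV.1.* (a) The stated condition is the first-order optimality condition for a differentiable convex function on a product of simplices. The equality $T\sigma=\sigma$ holds exactly when the diagonal transfer is optimal, which is the Nash condition. For identical payoffs, comparing costs is the same as comparing densities.

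(b) Let $\sigma\le\sigma'$ have optimal transfers $\Gamma,\Gamma'$, resulting densities $z,z'$ and costs $\pi,\pi'$. Suppose that $A=\{j:z_j>z_j'\}$ is nonempty. Then some node $i$ sends more mass to $A$ under $\Gamma$ than under $\Gamma'$. Since $\sigma_i\le\sigma_i'$, there are $j\in A$ and $l\notin A$ with $\Gamma_{ij}>0$ and $\Gamma'_{il}>0$. Part (a) gives the contradiction

$$\pi_j\le\pi_l\le\pi_l'\le\pi_j'<\pi_j.$$

So $T$ preserves order. It preserves mass by construction. For arbitrary $\sigma,\sigma'$, integrating

$$[T\sigma-T\sigma']_+\le T\max\{\sigma,\sigma'\}-T\sigma'$$

and exchanging their roles shows that $T$ is nonexpansive, as in [17]. Picard iteration of (11) passes these properties to the flow.

Each $k(X,\lambda)$ is a Nash equilibrium. For large $\lambda$ it dominates the initial data, and comparison gives the uniform bounds.

(c) Put $W_i(r)=\int_0^rw(X_i,s)\,ds$. Its conjugate is

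$$W_i^*(\lambda)=\sup_{r\ge0}\big(\lambda r-W_i(r)\big)=\int_{-\infty}^\lambda k(X_i,s)\,ds.$$

Let $\underline\pi_i$ be the minimum of $\pi$ on $\overline{\mathcal N}^i$. Then

$$W_i(\sigma_i)\ge\sigma_i\underline\pi_i-W_i^*(\underline\pi_i),\qquad W_i(z_i)=z_i\pi_i-W_i^*(\pi_i).$$

By (a), $\sum_i\sigma_i\underline\pi_i=\sum_{i,j}\Gamma_{ij}\pi_j=\sum_jz_j\pi_j$. Consequently,

$$E_n(\sigma)-E_n(z)\ge\frac1N\sum_i\int_{\underline\pi_i}^{\pi_i}k(X_i,\lambda)\,d\lambda=h\,\mathcal D_n(z).$$

(d) The density $z$ minimizes $E_n$ over a convex set containing $\sigma$. The first inequality therefore follows from the analogue of (2) for $E_n$.

For the second, let $\underline z_i$ be the minimum of $z$ on $\overline{\mathcal N}^i$. If $\Gamma_{ij}>0$ and $l\in\overline{\mathcal N}^i$, then

$$w(X_j,z_j)\le w(X_l,z_l)\le w(X_j,z_l)+Ch.$$

Since $\partial_rw\ge c$, we get $z_j\le\underline z_i+Ch$. This holds with $C=0$, and without any bound on $\sigma$, if $w$ does not depend on $y$. Using $a\log(a/b)\ge a-b$, we find

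$$\operatorname{Ent}(\sigma)-\operatorname{Ent}(z)=\frac1N\sum_{\Gamma_{ij}>0}\Gamma_{ij}\log\frac{\sigma_i}{z_j}\ge\int_{\{\sigma>0\}}\sigma\log\frac{\sigma}{\underline z+Ch}\ge\int(\sigma-\underline z)-Ch.$$

Finally, $\int(\sigma-\underline z)=\int(z-\underline z)=h\int Sz$. ■

*2) Proof of Lemma IV.2.* Fix $b$ in the interior of $K$, and take $P^n$ from (A4). Write $f=\mathbf 1_{A_n}$. The column sums of $P^n$ equal one, so $h(Sf)_i\ge f_i-\sum_jP^n_{ji}f_j$. For smooth $\alpha\ge0$, the row sums then give

$$\int\alpha(X)Sf\ge-\frac1{Nh}\sum_{j,i}f_jP^n_{ji}\big(\alpha(X_i)-\alpha(X_j)\big)=-\int f\,\nabla\alpha\cdot b[P^n]+O(h).$$

Since $f$ converges strongly, the right side tends to $\int_{\partial^*A}\alpha\,b\cdot\nu\,d\mathcal H^{d-1}$.

Sum over finitely many pairs $(\alpha_l,b_l)$ with $\sum_l\alpha_l\le g$. As $Sf\ge0$,

$$\liminf_n\int g(X)Sf\ge\int_{\partial^*A}\sum_l\alpha_l\,b_l\cdot\nu\,d\mathcal H^{d-1}.$$

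Choose the $b_l$ so that $\max_lb_l\cdot\nu$ approximates $H(\nu)$ uniformly on unit vectors. Partition $\partial^*A\cap\{g>0\}$ according to the maximizing index. Approximate the parts from within by disjoint compact sets. Then choose the $\alpha_l\le g$ with disjoint supports and close to $g$ on these sets. The right side becomes arbitrarily close to $\int_{\partial^*A}gH(\nu)\,d\mathcal H^{d-1}$. ■

*3) Proof of Lemma IV.4.* By (8), $\int_0^\infty\mathcal D(\rho_t)\,dt<\infty$. Choose $t_l\to\infty$ with $\rho_{t_l}\in BV$ and $\mathcal D(\rho_{t_l})\to0$. By Lemma III.2, the functions $\rho_{t_l}^2$ are bounded in $BV$. Along a subsequence, $\rho_{t_l}$ therefore converges in $L^1$ to some $\rho_\infty$. Put $\pi_\infty=w(y,\rho_\infty)$.

Pass to a further subsequence. For almost every $\lambda$, the level sets at height $\lambda$ then converge in $L^1$, and the inner integral in (7) tends to zero. Fix a countable dense set of such levels.

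The weight $k(\cdot,\lambda)$ is continuous and positive on the open set $O_\lambda=\{y:w(y,0)<\lambda\}$. By lower semicontinuity of perimeter, $\mathbf 1_{\{\pi_\infty>\lambda\}}$ is almost everywhere constant on each component $\Omega$ of $O_\lambda$. Call the pair $(\lambda,\Omega)$ *filled* if this constant is one. We claim that

$$\rho_\infty=\sup\big\{k(\cdot,\lambda)\mathbf 1_\Omega:(\lambda,\Omega)\text{ is filled}\big\}\quad\text{almost everywhere}, \tag{18}$$

where an empty supremum is zero.

Each function in this countable family is at most $\rho_\infty$. Conversely, take $y$ outside a null set with $\rho_\infty(y)>0$. For every chosen level $\lambda\in(w(y,0),\pi_\infty(y))$, the component of $O_\lambda$ containing $y$ is filled. Letting $\lambda\uparrow\pi_\infty(y)$ proves (18).

For a filled pair and $\eta>0$, consider $f=k(\cdot,\lambda-\eta)\mathbf 1_\Omega$. This function is continuous and has compact support in $\Omega$. For large $n$, every neighbor of a node with $f(X_i)>0$ has its position in $\Omega$. In the state $f(X)$, such a node has cost $\lambda-\eta$, and each of its neighbors has cost at least $\lambda-\eta$. Thus $f(X)$ is a Nash equilibrium.

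The componentwise maximum of finitely many Nash equilibria is again one. Indeed, each occupied node has the same cost as in an equilibrium that attains the maximum there, and the costs of its neighbors can only be larger.

By (18), finite maxima of the functions $f$ approximate $\rho_\infty$ in $L^1$. Also $f(X)\to f$ uniformly. A diagonal choice gives the equilibria $e^n$. ■

### D. Proofs of Results on the Limit Shape

For every probability density $f$, Hölder's inequality gives

$$\|f^2\|_{d/(d-1)}\ge Q(f)^{1+1/d}, \tag{19}$$

where the exponent $d/(d-1)$ is $\infty$ if $d=1$.

*1) Proof of Lemma VI.1.* Let $|y|_K$ be the distance from $y$ to the origin on $\mathbb T$, measured in the norm with unit ball $K$. The Lipschitz function $\varphi(s,y)=[\,|y|_K-a-s\,]_+$ satisfies $\partial_s\varphi+H(\nabla\varphi)\le0$ almost everywhere. Testing the continuity equation with $\varphi$ shows that $\rho_s$ is supported in $(a+s)K$. For $s\le t$, we may therefore regard $\rho_s$ as a compactly supported function on $\mathbb R^d$.

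The Wulff inequality [19, Thm. 20.8] states that

$$\int_{\partial^*A}H(\nu)\,d\mathcal H^{d-1}\ge d|K|^{1/d}|A|^{(d-1)/d}$$

for sets of finite perimeter and finite positive volume. Apply it to the level sets of $\rho_s^2$, and use Minkowski's integral inequality. Since $k(y,\lambda)=[\lambda]_+$, we obtain

$$2\mathcal D(\rho_s)\ge d|K|^{1/d}\|\rho_s^2\|_{d/(d-1)}.$$

Equality in (8), together with (19), now gives $\dot Q\le-d|K|^{1/d}Q^{1+1/d}$ almost everywhere. Hence $Q(\rho_t)\le1/|tK|$.

Put $B=(t+a)K$. By the Cauchy–Schwarz inequality,

$$\|\rho_t-\upsilon_{t+a}\|_1^2\le|B|\int(\rho_t-\upsilon_{t+a})^2=|B|\,Q(\rho_t)-1\le(1+a/t)^d-1.$$

■

*2) Proof of Lemma VI.2.* Write $Q=Q(\rho^n(t))$ and $z=T\rho^n(t)$. Convexity and Lemma IV.1(c) give

$$\dot Q\le\frac{Q(z)-Q}{h}\le-\int S(z^2).$$

By Lemma II.3, the Sobolev inequality on $\mathbb T$, and (19),

$$Q(z)^{1+1/d}\le C\Big(\int S(z^2)+Q(z)\Big).$$

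If $Q(z)\ge Q/2$ and $Q$ exceeds a fixed constant, it follows that $\dot Q\le-cQ^{1+1/d}$. If $Q(z)<Q/2$, then $\dot Q\le-Q/(2h)$. The same conclusion holds in this case, because $Q\le N=qh^{-d}$. Therefore

$$Q(\rho^n(\tau))\le C(1+\tau^{-d}),$$

with a constant depending only on the periodic graph.

For probability densities on $\mathbb T$, we have $0\le\operatorname{Ent}\le Q$. Apply (10) from time $\tau$, together with the last assertion of Lemma IV.1(d). This bounds $\int_\tau^{2\tau}\!\int Sz^n$ uniformly in $n$.

Using (11), write

$$\rho^n(s)=e^{-(s-\tau)/h}\rho^n(\tau)+g^n(s).$$

Since $S$ is sublinear, $\int_\tau^{2\tau}\!\int Sg^n$ is also bounded. We can thus choose $s_n\in[3\tau/2,2\tau]$ such that $\int Sg^n(s_n)$ is bounded. By Lemma II.3, the functions $g^n(s_n)$ are bounded in $BV$. The remaining term has mass at most $e^{-\tau/(2h)}$, so $\rho^n(s_n)$ is precompact in $L^1$.

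Finally, let $|y|$ be the Euclidean distance to the origin on $\mathbb T$, and let $\beta>0$. Every hop has length at most $\Lambda h$, so

$$\frac d{dt}\int e^{\beta|X|}\rho^n\le\frac{e^{\beta\Lambda h}-1}{h}\int e^{\beta|X|}\rho^n.$$

Every limit point $g$ of $\rho^n(s_n)$ therefore satisfies $\int e^{\beta|y|}g\le e^{2\beta\Lambda\tau}$. Letting $\beta\to\infty$ proves the claim about the support. ■
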